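# Approximating Reliable Dependencies: A Maximal Hardness Gap for Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliable fraction of information measures how well a set of attributes determines a target, after correcting for chance. Maximizing it is known to be NP-hard, and whether it can be approximated was left open. We show that, unless P = NP, it cannot be approximated within any ratio. There is a constant $c>0$ such that, given $n$ rows of binary data, it is NP-hard to tell whether some attribute set scores at least $1-n^{-c}$ or every non-empty set scores below zero. For categorical attributes we further show that, under the Strong Exponential Time Hypothesis, any positive approximation ratio requires essentially the running time of exhaustive search.

## I. Introduction

Consider a dataset with $n$ rows, a set $\mathcal I$ of $m$ categorical attributes, and a target $Y$. In **functional dependency discovery** one looks for a subset $\mathcal X\subseteq\mathcal I$ that comes close to determining $Y$. The empirical **fraction of information**
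$$\hat F(\mathcal X)=\big(\hat H(Y)-\hat H(Y\mid\mathcal X)\big)/\hat H(Y),$$
where $\hat H$ is empirical entropy, is a poor objective for this search because it never decreases when attributes are added. The **reliable fraction of information** [1], [2] subtracts the mean $\hat b_0(\mathcal X)$ of $\hat F(\mathcal X)$ over all $n!$ permutations of the target column. The problem is then to attain
$$\mathrm{OPT}=\max_{\mathcal X\subseteq\mathcal I}\hat F_0(\mathcal X),\qquad \hat F_0(\mathcal X)=\hat F(\mathcal X)-\hat b_0(\mathcal X).$$
The empty set scores $0$, so $0\le \mathrm{OPT}\le1$.

Mandros, Boley, and Vreeken [3], [4] proved that this problem is NP-hard. The reduction in [3] uses attributes with unbounded domains, and it shrinks the correction until it only breaks ties. On those instances the set of all attributes is already almost optimal. The authors remark that their argument extends to exclude a fully polynomial approximation scheme. They leave weaker guarantees open, and point to the good empirical results of greedy search as a sign that some might hold. We know of no stronger hardness result for this score.

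More is known for neighboring problems. Finding an exact dependency of a given size is W[2]-complete [5]. Uncorrected mutual information under a cardinality constraint is hard to approximate within an almost polynomial factor, assuming the Exponential Time Hypothesis (ETH) [6]. Koivisto [7] gives hardness results for penalized likelihood costs. None of these settles the case of $\hat F_0$, which has no cardinality constraint and charges a set only for the way it partitions the rows.

We answer the question of [3] with the following results.

1. For some constant $c>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-n^{-c}$ from the case that every non-empty set has a negative score. The reduction is deterministic, all attributes are binary, and the target is binary and balanced. Hence, unless P = NP, no polynomial-time algorithm can guarantee to beat the empty set, even when a nearly perfect solution exists (Theorem 9, Sec. III).
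2. For every $\delta>0$, it is NP-hard to distinguish an exact dependency with score at least $1-n^{\delta-1}$ from a polynomially small optimum (Theorem 6, Sec. III). Under ETH, the exponent $\delta-1$ is best possible (Sec. IV).
3. Under the Strong Exponential Time Hypothesis (SETH), no algorithm for categorical data with running time $(2-\varepsilon)^m\,\mathrm{poly}(n)$ achieves a positive approximation ratio (Theorem 11, Sec. IV).

Sec. II develops the properties of the score that the reductions need, and Sec. V discusses what remains open.

## II. Reliable Dependency Discovery

We write $[t]=\{1,\dots,t\}$, take $\log$ to base 2, and denote the binary entropy function by $h$. From now on $Y$ takes values in $\{0,1\}$. A set of rows is **balanced** if both values occur equally often in it. A dataset is **binary** if all its attributes take values in $\{0,1\}$.

The **cells** of $\mathcal X$ are the classes of rows that agree on $\mathcal X$, and $K(\mathcal X)$ is their number. We say that $\mathcal X$ **determines** $Y$ if $Y$ is constant on each cell. Under a random permutation, the number of ones in a cell is hypergeometric. Thus $\hat F_0(\mathcal X)$ can be evaluated to any inverse polynomial accuracy in polynomial time [3, Appendix].

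### A. Cells and Local Scores

Let $C$ be a set of rows with $a$ zeros and $b$ ones in the target. Put
$$\Delta(C)=a-b,\qquad \psi(C)=|C|\,\big(1-h(a/|C|)\big),\qquad\psi(\emptyset)=0 .$$
Let $\mu(s)$ be the expectation of $\psi$ on $s$ rows whose targets are independent fair bits.

**Definition 1.** The **gain** of $C$ is $g(C)=\psi(C)-\mu(|C|)$. The **local score** $G(\mathcal X)$ is the sum of the gains of the cells of $\mathcal X$.

Since $\mu(1)=\mu(2)=1$, a single row has gain $0$ and a balanced pair has gain $-1$. We always have $g(C)\le\psi(C)\le|C|$. The gain of a cell does not depend on the other rows, so a dataset can be analyzed one part at a time.

**Proposition 1.** *Let $C$ be a non-empty set of rows and $\mathcal X$ a set of attributes.*

a) *We have $\Delta(C)^2/(2|C|)\le\psi(C)\le\Delta(C)^2/|C|\le|\Delta(C)|$. Also, $1/2\le\mu(s)\le1$ for $s\ge1$.*

b) *If $C$ is the disjoint union of $C_1,\dots,C_j$, then $g(C)\le\sum_i\psi(C_i)\le\sum_i(g(C_i)+1)$.*

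c) *In a balanced dataset, $n\hat F(\mathcal X)$ is the sum of $\psi$ over the cells, and $(K(\mathcal X)-1)/2\le n\hat b_0(\mathcal X)\le K(\mathcal X)$.*

d) *In a balanced dataset, $|n\hat F_0(\mathcal X)-G(\mathcal X)|\le n^{2/3}$.*

*Proof.* a) For $|x|\le1$,
$$1-h\Big(\frac{1+x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)\ln2}.$$
The coefficients are positive, they sum to $1$, and the first exceeds $1/2$. So the value lies between $x^2/2$ and $x^2$. Take $x=\Delta(C)/|C|$. The bounds on $\mu$ follow because $\mathbb E\Delta^2=s$ for $s$ fair bits.

b) Concavity of $h$ gives $\psi(C)\le\sum_i\psi(C_i)$. Now use $0\le\mu\le1$.

c) The first claim follows from $\hat H(Y)=1$. Under a random permutation, a cell of size $s$ has $\mathbb E\Delta^2/s=(n-s)/(n-1)$. Over $K$ cells these terms sum to $n(K-1)/(n-1)$, which lies in $[K-1,K]$. Apply a).

d) Let $\mu_n(s)$ be the permutation mean of $\psi$ on a cell of size $s$. The calculation in c) shows that $\mu_n(s)\in[0,1]$. Drawing $s$ rows with replacement gives independent fair targets, and conditioning on no repetition gives the permutation model. A repetition has probability at most $s^2/n$, and $0\le\psi\le s$. Therefore
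$$|\mu_n(s)-\mu(s)|\le\min\{1,s^3/n\}\le sn^{-1/3}.$$
Sum over the cells. ∎

The **direct sum** of binary datasets gives each of them its own rows and its own attributes $\mathcal I_i$, and fills the remaining entries with $0$. Only the all-zero cells of the summands merge. If $G_i$ is the local score in the $i$-th summand, Prop. 1b gives
$$G(\mathcal X)\le\sum_i\big(G_i(\mathcal X\cap\mathcal I_i)+1\big).\tag{1}$$

### B. Deterministic Sampling

When there are few attributes, a random sample can be replaced by a deterministic one that is almost as good for all subsets at once.

**Proposition 2.** *Let $\Omega\subseteq\{0,1\}^R\times\{0,1\}$ be a non-empty set of possible rows, with $R\ge1$ attributes and a target, and let $B\ge2$. For $J\subseteq[R]$, let $\bar G(J)$ be the expected local score of $J$ on $B$ independent uniform draws from $\Omega$. In time $\mathrm{poly}(B,2^R)$ one can deterministically choose $B$ rows from $\Omega$, with repetitions allowed, on which*
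$$G(J)\le\bar G(J)+O(R\sqrt B\log B)\qquad\text{for all }J\subseteq[R].$$

The proof uses conditional expectations and is given in the appendix.

## III. Hardness of Approximation

We reduce from **label cover**. An instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $f:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(f(u))=f(v)$.

**Proposition 3** (Moshkovitz and Raz [8]). *For every constant $\varepsilon>0$ there are an alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to label cover instances over $\Sigma$ with at most $N^{1+o(1)}$ edges, with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\varepsilon$ fraction of them.*

We delete isolated vertices and replicate all edges equally often so that $|E|\ge N$. Throughout, $N$ is assumed to be sufficiently large.

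The reduction has two stages. The **base transformation** builds many blocks of rows. In each block the target is secret-shared among the attributes, and it can be recovered only from labels that satisfy a whole sequence of edges. Selecting many labels does not help, because the block then falls apart into single rows, which have gain $0$. This already separates $1-o(1)$ from $o(1)$. The **extended transformation** adds a small fraction of pseudorandom rows that push the remaining small scores below zero.

Several ingredients are borrowed. Hirahara [9] combined secret sharing with PCP-based hardness in randomized reductions to learning problems. The sharing scheme below is the usual one for monotone formulas [10]. The blocks are indexed using expander walks [11] and sets with small intersections, a pairing familiar from [12]. The pseudorandom rows come from the quadratic residue construction of [13].

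### A. The Base Transformation

We first choose the sequences that index the blocks.

**Lemma 4.** *For every integer $q\ge2$ there is a positive integer $\kappa$ with the following property. Let $E$ be a sufficiently large set, $\tau=\lceil\log|E|\rceil$, and $t=\kappa\tau$. In time $\mathrm{poly}(|E|)$ one can list $M$ sequences $((e_i,s_i))_{i\in[t]}$ over $E\times[q]$, where $1\le M<2^t$, such that:*

a) *Any two sequences have the same symbol $s_i$ in at most $2t/q$ positions.*

b) *If $A_1,\dots,A_t\subseteq E\times[q]$ each have density at most $2^{-24}$, then at most $q2^{-\tau}M$ sequences have $(e_i,s_i)\in A_i$ in $t/2$ or more positions.*

*Proof.* Let $d=2^{22}$. By [14, Thm. 1.3], one can construct in polynomial time a $d$-regular graph with vertex set $E$ whose non-trivial eigenvalues have absolute value at most $2\sqrt{d-1}+1\le2^{-9}d$. It has $|E|d^{\tau-1}$ walks with $\tau$ vertices. Put $M=|E|d^{\tau-1}2^\tau$ and $\kappa=\lceil3q\ln(4d)\rceil$, so that
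$$M\le(4d)^\tau\le \exp(t/(3q))<2^t .$$

By the Chernoff bound, a fixed word in $[q]^t$ agrees in more than $2t/q$ positions with at most an $\exp(-t/(3q))$ fraction of all words. A greedy search, taking time $q^{O(t)}$, therefore finds $M$ words that satisfy a). Assign $2^\tau$ of these words to each walk.

Split $[t]$ into $\tau$ groups of $\kappa$ positions. A walk and one of its words define a sequence: $s_i$ is the $i$-th symbol of the word, and $e_i$ is the $j$-th vertex of the walk for all $i$ in group $j$.

For b), call $e\in E$ *heavy at step $j$* if $(e,s)\in A_i$ for more than a $1/64$ fraction of the pairs $(i,s)$ with $i$ in group $j$. By Markov's inequality, the heavy elements of each step have density at most $2^{-18}$.

Let $P_j$ be the coordinate projection onto these elements, and let $W$ be the transition matrix of the graph. The matrix $W$ is the averaging matrix plus a matrix of operator norm at most $2^{-9}$. Hence $\|P_jW\|\le2^{-9}+2^{-9}=2^{-8}$. Since also $\|W\|=1$, a uniform walk is heavy at all steps of a given set $I$ with probability at most $2^{-8|I|}$. By a union bound, at most a $2^\tau2^{-2\tau}=2^{-\tau}$ fraction of the walks have $\tau/4$ or more heavy steps.

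Fix any other walk. Let $Z$ be the set of pairs $(i,s)$ such that $i$ belongs to a non-heavy step and $(e_i,s)\in A_i$. Then $|Z|\le qt/64$. Suppose that $k\ge1$ words of this walk give sequences counted in b). Viewed as a set of pairs $(i,s_i)$, each of these words contains at least $t/4$ elements of $Z$. Apply Cauchy–Schwarz to the numbers of these words that contain the elements of $Z$. Together with a), this gives
$$\Big(\frac{kt}4\Big)^2\le\frac{qt}{64}\Big(kt+k^2\,\frac{2t}q\Big),$$
so $k\le q/2$. The fraction of sequences counted in b) is thus at most $(1+q/2)2^{-\tau}\le q2^{-\tau}$. ∎

Now fix $\delta\in(0,1)$ and let $\rho=\lceil6/\delta\rceil$. Apply Prop. 3 with $\varepsilon=2^{-24}/(4\rho^2)$, and then apply Lemma 4 to the edge set with $q=8|\Sigma|$. Put
$$B=2^{\rho t},\qquad R=4|\Sigma|t .$$
Constants in $O(\cdot)$ may depend on $\delta$.

**Attributes.** There is a *pair* of attributes for each $(i,s,w,a)\in[t]\times[q]\times(U\cup V)\times\Sigma$. There are also $t$ identifier attributes.

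**Blocks.** The $z$-th sequence $((e_i,s_i))_i$, with $e_i=(u_i,v_i)$, gives a block of $B$ rows. On this block the identifiers spell the number $z\in[M]$ in binary. The pairs $(i,s_i,w,a)$ with $w\in\{u_i,v_i\}$ are **active**, and they make up $R$ attributes. All other pairs are $0$ on the block.

**Rows.** Take independent fair bits $y_i$ and $\zeta_{i,b}$, for $i\in[t]$ and $b\in\Sigma$, and a fresh fair bit $\xi$ for each active pair. Set $Y=y_1\oplus\dots\oplus y_t$, and fill the active pairs as in Table I.

| Pair | Share | First attribute | Second attribute |
|---|---|---|---|
| $(i,s_i,u_i,a)$ | $y_i\oplus\zeta_{i,\pi_{e_i}(a)}$ | $\xi$ | $\xi\oplus\text{share}$ |
| $(i,s_i,v_i,b)$ | $\zeta_{i,b}$ | $\xi$ | $\xi\oplus\text{share}$ |

*Table I: A random row of a block. Each pair has its own bit $\xi$.*

This random row is a linear image of at most $R$ fair bits. It is therefore uniform on a set $\Omega$ that can be listed in time $\mathrm{poly}(2^R)$. The actual rows of the block are those that Prop. 2 chooses from $\Omega$.

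Let $\mathbf D'$ consist of all $M$ blocks. The base transformation outputs the direct sum of $\mathbf D'$ and a copy of $\mathbf D'$ with the target complemented. This dataset is binary and balanced, and it has $n=2MB$ rows. Since $t=O(\log|E|)$, it is computed in polynomial time.

Let $J$ be a set of active attributes of block $z$, and let $G_z(J)$ be its local score within the block. Call position $i$ **open** if, for some $a\in\Sigma$, the set $J$ contains all four attributes of the pairs $(i,s_i,u_i,a)$ and $(i,s_i,v_i,\pi_{e_i}(a))$.

**Lemma 5.** *For every block $z$ and every such set $J$:*

a) *If all positions are open, then $J$ determines $Y$ on the block.*

b) *If some position is not open, or if $|J|\ge4\rho t$, then $G_z(J)\le O(t^2\sqrt B)$.*

*Proof.* a) The four attributes that open position $i$ sum to $y_i$ modulo 2.

b) By Prop. 2 it suffices to show $\bar G(J)\le1$.

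Suppose that position $i$ is not open. Let $A$ be the set of labels $a$ whose pair $(i,s_i,u_i,a)$ lies entirely in $J$. Flip $y_i$ and all $\zeta_{i,b}$ with $b\in\pi_{e_i}(A)$. Because $i$ is not open, this changes the share of no pair that lies entirely in $J$. If the share of a pair changes and only its second attribute lies in $J$, flip its bit $\xi$ as well.

This is a bijection on the random bits that fixes all attributes in $J$ and flips $Y$. So $Y$ is a fair bit independent of these attributes. Conditioned on their values in a random sample, every cell has expected gain $0$. Hence $\bar G(J)=0$.

Suppose instead that $|J|\ge4\rho t$. Then $J$ meets at least $2\rho t$ pairs. Choosing one attribute from each gives independent fair bits, thanks to the bits $\xi$. Two random rows therefore agree on $J$ with probability at most $2^{-2\rho t}=B^{-2}$. So the expected number of rows in cells of size at least two is at most $1$. Singletons have gain $0$ and $g(C)\le|C|$, which gives $\bar G(J)\le1$. ∎

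It remains to combine the blocks. A solution may omit the identifiers, which merges cells of different blocks and lowers the correction. Lemma 4a limits this effect.

**Theorem 6.** *For every $\delta\in(0,1)$ there is a rational $\gamma\in(0,1/3)$ such that the base transformation produces a balanced binary dataset with $n\ge N$, $m\le\sqrt n$, and $m\le N^{1+o(1)}$, for which the following holds.*

a) *If the formula is satisfiable, some $\mathcal X$ determines $Y$, has at most $n^\delta$ cells, and is not all-zero on any row. In particular, $\hat F_0(\mathcal X)\ge1-n^{\delta-1}$.*

b) *Otherwise, every $\mathcal X$ has $G(\mathcal X)\le n^{1-\gamma}/2$ and $\hat F_0(\mathcal X)\le n^{-\gamma}$.*

*Proof.* The size bounds follow from $m=O(|E|\log|E|)$ and $n\ge2^{6t}\ge|E|^6$.

a) Let $f$ satisfy all edges. In both summands, select the identifiers and all pairs $(i,s,w,f(w))$. The identifiers separate the blocks and are non-zero on every row. In each block, all positions are open and $4t$ active attributes are selected. So $\mathcal X$ determines $Y$ by Lemma 5a, and
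$$K(\mathcal X)\le2M2^{4t}\le2^{6t}\le B^\delta\le n^\delta .$$
The bound on the score follows from Prop. 1c.

b) First let $\mathcal X$ be a set of attributes of $\mathbf D'$, and let $J_z$ be its active part in block $z$. Let $L_{i,s}(w)$ be the list of labels $a$ whose pair $(i,s,w,a)$ lies entirely in $\mathcal X$. Define $A_i$ as the set of all $(e,s)$, with $e=(u,v)$, such that
$$|L_{i,s}(u)|+|L_{i,s}(v)|\le4\rho\qquad\text{and}\qquad\pi_e(L_{i,s}(u))\cap L_{i,s}(v)\ne\emptyset .$$

For fixed $i$ and $s$, label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Every edge with $(e,s)\in A_i$ is satisfied with probability at least $1/(4\rho^2)$. By Prop. 3, the density of $A_i$ is therefore at most $4\rho^2\varepsilon=2^{-24}$.

Consider a block to which Lemma 5b does not apply. All its positions are open, and $J_z$ contains fewer than $2\rho t$ complete pairs. Fewer than $t/2$ positions can then have more than $4\rho$ complete pairs, so $(e_i,s_i)\in A_i$ in at least $t/2$ positions. By Lemma 4b there are at most $q2^{-\tau}M$ such blocks. Consequently,
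$$\sum_zG_z(J_z)\le q2^{-\tau}MB+O(Mt^2\sqrt B).$$

Call a non-empty intersection of a cell of $\mathcal X$ with a block a *piece*. The pieces in block $z$ are exactly the cells of $J_z$ in that block. Suppose that such a piece belongs to a cell that also meets another block $z'$. Then every attribute of $J_z$ that equals $1$ on the piece is active in both blocks.

By Lemma 4a, two blocks share at most $4|\Sigma|\cdot2t/q=t$ active attributes. So each block has at most $M2^t\le2^{2t}$ pieces that merge with others. Prop. 1b now bounds the local score in $\mathbf D'$ by
$$\sum_zG_z(J_z)+M2^{2t}\le O(2^{-\tau}MB),$$
where we used $B\ge2^{6t}$ and $t\ge\tau$.

Complementing the target does not change $G$. By (1), every attribute set of the output therefore has $G\le O(2^{-\tau}n)$. Put $\gamma=1/(2\rho\kappa)$. From $n\le2^{(\rho+1)t+1}$ and $\rho\ge6$ we get $n^\gamma\le2\cdot2^{7\tau/12}$. Hence $G\le n^{1-\gamma}/2$ for large $N$. Prop. 1d then gives $\hat F_0\le n^{-\gamma}$. ∎

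### B. The Extended Transformation

Theorem 6 still allows small positive scores in the unsatisfiable case. A large correction alone cannot remove them, because $k$ binary attributes create at most $2^k$ cells. We therefore add rows that do two things: they dilute the information in small sets, and they create many balanced cells for large sets. Both effects come from Weil's bound.

**Proposition 7** (Weil; see [15, Thm. 5.41]). *Let $p$ be an odd prime and $\chi$ the quadratic character of $\mathbb F_p$. For every non-empty $T\subseteq\mathbb F_p$,*
$$\Big|\sum_{x\in\mathbb F_p}\prod_{j\in T}\chi(x+j)\Big|\le(|T|-1)\sqrt p .$$

Apply Theorem 6 with $\delta=1/2$, and write $l$ for the number of rows of its output. Form the direct sum of $l^7$ copies of that dataset. It has $l^8$ **main rows** and at most $l^{7.5}$ attributes.

By Bertrand's postulate and trial division, find a prime $p$ with
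$$l^{8-\gamma/2}\le p\le4\,l^{8-\gamma/2}.$$
Since $p\ge l^{7.5}$, we can identify the attributes with distinct elements of $\mathbb F_p$. For each $x\in\mathbb F_p$, add two **noise rows**, one with $Y=0$ and one with $Y=1$. In both, attribute $j$ equals $1$ exactly when $\chi(x+j)=-1$.

The resulting dataset is binary and balanced, has $n=l^8+2p\le2l^8$ rows, and is computed in polynomial time. Put $r=\lceil\log p\rceil$.

**Lemma 8.** *Fix $k\ge1$ attributes. For $v\in\{0,1\}^k$, let $\nu(v)$ be the number of $x\in\mathbb F_p$ whose noise rows show the pattern $v$ on these attributes.*

a) *For every $v$, we have $|\nu(v)-p2^{-k}|\le2k\sqrt p$.*

b) *If $k=r$, then at least $p/(5r^2)$ patterns have $\nu(v)>0$.*

*Proof.* For a subset $T$ of these attributes, let $S_T=\sum_v\nu(v)\prod_{j\in T}(-1)^{v_j}$. Then $S_\emptyset=p$. For $T\neq\emptyset$, the sum $S_T$ differs from the sum in Prop. 7 only at the $|T|$ values $x=-j$. So $|S_T|\le2k\sqrt p$, and Fourier inversion gives a).

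For $k=r$, Parseval's identity gives
$$\sum_v\nu(v)^2=2^{-r}\sum_TS_T^2\le p^22^{-r}+4r^2p\le5r^2p .$$
Since $\sum_v\nu(v)=p$, statement b) follows by Cauchy–Schwarz. ∎

We can now prove the main result.

**Theorem 9.** *There is a constant $c>0$ such that, for balanced binary datasets with $n$ rows, it is NP-hard under deterministic polynomial-time many-one reductions to distinguish the following cases:*

a) *Some $\mathcal X$ has $\hat F_0(\mathcal X)\ge1-n^{-c}$.*

b) *Every non-empty $\mathcal X$ has $\hat F_0(\mathcal X)\le-1/(4n)$. In particular, $\mathrm{OPT}=0$.*

*Proof.* We use the extended transformation, with $c=\gamma/17$.

Suppose that the formula is satisfiable. Let $\mathcal X$ be the union, over all copies, of the set from Theorem 6a. No main row is all-zero on $\mathcal X$, so rows of different copies lie in different cells. Thus $\mathcal X$ determines $Y$ on the main rows.

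It follows that some function of $\mathcal X$ predicts $Y$ correctly except on one row of each noise pair. This gives $\hat H(Y\mid\mathcal X)\le h(p/n)$. Moreover, $K(\mathcal X)\le l^{7.5}+p\le2p$. Since $p/n=O(n^{-\gamma/16})$, Prop. 1c yields
$$\hat F_0(\mathcal X)\ge1-h(p/n)-2p/n\ge1-n^{-c}.$$

Now suppose that the formula is unsatisfiable, and let $|\mathcal X|=k\ge1$. Each noise pair is balanced and lies in a single cell. The same is true of each copy from which no attribute is selected. At most $kl$ rows remain, so
$$\sum_{\text{cells }C}|\Delta(C)|\le kl .\tag{2}$$
Let $k_0=\lfloor(\log p)/3\rfloor$. We distinguish three ranges of $k$.

*Small sets: $k\le k_0$.* Here $p2^{-k}\ge p^{2/3}$, so Lemma 8a gives $\nu(v)\ge p2^{-k-1}$ for all $v$. There are thus $2^k$ cells, each with at least $p2^{-k}$ rows. By Prop. 1a, Prop. 1c, and (2),
$$n\hat F(\mathcal X)\le\frac{2^k(kl)^2}{p}\le\frac{2^k}8,\qquad n\hat b_0(\mathcal X)\ge\frac{2^k-1}2\ge\frac{2^k}4 .$$
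Hence $n\hat F_0(\mathcal X)\le-2^k/8\le-1/4$.

*Medium sets: $k_0<k\le rl$.* Any $k_0$ of the attributes already create $2^{k_0}\ge l^{5/2}/2$ cells. By Prop. 1a, Prop. 1c, and (2),
$$n\hat F_0(\mathcal X)\le rl^2-\tfrac12\big(l^{5/2}/2-1\big)\le-1,$$
because $r=O(\log l)$.

*Large sets: $k>rl$.* Each copy has at most $l$ attributes. So we can pick a set $T\subseteq\mathcal X$ of $r$ attributes from $r$ different copies. A main row has at most one $1$ on $T$, and therefore shows one of only $r+1$ patterns there.

By Lemma 8b, at least $p/(5r^2)-(r+1)$ cells of $\mathcal X$ consist only of noise rows. Every such cell is balanced, so its gain is at most $-1/2$.

By Lemma 8a, at most $(r+1)(1+2r\sqrt p)$ cells contain both main and noise rows. The noise part of such a cell has $\psi=0$. By Prop. 1b, the gain of the cell exceeds the gain of its main part by at most $1$.

Finally, (1) and Theorem 6b bound the local score on the main rows by $l^7(l^{1-\gamma}/2+1)\le l^{8-\gamma}$. Adding these contributions and applying Prop. 1d,
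$$n\hat F_0(\mathcal X)\le l^{8-\gamma}+O(r^2\sqrt p)+n^{2/3}-\frac p{10r^2}.$$
The positive terms are $O(l^{8-\gamma})$, whereas $p/(10r^2)=\Omega(l^{8-\gamma/2}/\log^2l)$. So the right-hand side is at most $-1$ for large $l$. ∎

**Corollary 10.** *Unless P = NP, no polynomial-time algorithm finds a set with positive score on every balanced binary dataset with $\mathrm{OPT}\ge1-n^{-c}$. In particular, none guarantees $\hat F_0(\mathcal X)\ge\alpha\cdot\mathrm{OPT}$ for any positive function $\alpha$ of the input, and none guarantees an additive error below $1-n^{-c}$.*

*Proof.* Run the algorithm for its polynomial time bound, and evaluate the score of its output to within $1/(10n)$. In case a) of Theorem 9 the output is a non-empty set with positive score. In case b) any non-empty output scores at most $-1/(4n)$. This distinguishes the two cases. ∎

For comparison, always returning the empty set achieves ratio $0$ and additive error at most $1$.

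## IV. Limits of Exponential-Time Search

The branch-and-bound algorithm of [3] takes a parameter $\alpha\in(0,1]$ and returns an $\alpha$-approximation, with smaller $\alpha$ allowing more pruning. We show that in the worst case no such algorithm substantially improves on enumerating all $2^m$ subsets.

SETH [16] asserts that for every $\varepsilon\in(0,1)$ there is a $k$ such that $k$-SAT with $m$ variables cannot be solved in time $(2-\varepsilon)^m\mathrm{poly}(m)$. In the next theorem the attributes need not be binary.

**Theorem 11.** *Assume SETH and let $\varepsilon\in(0,1)$. For datasets with categorical attributes and a balanced binary target, no algorithm with running time $(2-\varepsilon)^m\mathrm{poly}(n,m)$ decides whether $\mathrm{OPT}>0$, or achieves any positive approximation ratio.*

*Proof.* Take a $k$-CNF formula on $m$ variables that the all-false assignment does not satisfy. We use one attribute per variable, and identify $\mathcal X$ with the assignment whose true variables are $\mathcal X$.

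Let $z_A(\mathcal X)$ be $1$ if $\mathcal X\cap A=\emptyset$, and $0$ otherwise. For a clause with positive variables $P$ and negated variables $P'$, the indicator of violation is
$$z_P\prod_{j\in P'}(1-z_{\{j\}})=\sum_{A\subseteq P'}(-1)^{|A|}z_{P\cup A}.$$
So the number $\mathrm{viol}(\mathcal X)$ of violated clauses is a sum of $T=\mathrm{poly}(m)$ terms of the form $\pm z_A$. Let $T_+\ge1$ be the number of positive terms, and put $B=10^4T^2$.

For each term, create a balanced block of $2B$ rows as in Table II. Different blocks use disjoint sets of attribute values.

| Term | Attributes in $A$ | Other attributes | Local score for $\mathcal X\ne\emptyset$ |
|---|---|---|---|
| $+z_A$ | copy of $Y$ | constant | $2B(1-z_A)-\theta$ |
| $-z_A$ | distinct on all rows | copy of $Y$ | $2Bz_A-\theta$ |

*Table II: Blocks for the two kinds of terms. In every case $0\le\theta\le2$.*

The last column holds because a non-empty $\mathcal X$ leaves the block as one balanced cell, splits it into two cells with constant target, or splits it into singletons.

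Add $(2T_+-1)B$ balanced pairs of rows, where each pair has a new value of its own in every attribute. For non-empty $\mathcal X$, each pair is a cell of gain $-1$. Summing up,
$$\big|G(\mathcal X)-B\big(1-2\,\mathrm{viol}(\mathcal X)\big)\big|\le2T .$$

The dataset has $n\le6BT$ rows, so $2T+n^{2/3}<B/2$. By Prop. 1d, satisfying assignments have $n\hat F_0>B/2$, and all other non-empty sets have $n\hat F_0<-B/2$. Thus the sets with positive score are exactly the satisfying assignments. As $n=\mathrm{poly}(m)$ for every fixed $k$, an algorithm of either kind would contradict SETH. ∎

For binary data, the large gap of Theorem 6 still requires almost exponential time. We use ETH in the form that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [17].

**Proposition 12.** *For balanced binary datasets:*

a) *Under ETH, for every $\varepsilon>0$, no algorithm with running time $2^{m^{1-\varepsilon}}\mathrm{poly}(n)$ distinguishes the two cases of Theorem 6.*

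b) *If $\mathrm{OPT}\ge1-L/n$, then some optimal set has at most $2L$ attributes.*

*Proof.* a) Since $m\le N^{1+o(1)}$ and $n=\mathrm{poly}(N)$, such an algorithm would solve 3-SAT in time $2^{o(N)}$.

b) By Prop. 1c, an optimal set has at most $2L+1$ cells. Go through its attributes, and keep one only if it increases the number of cells of those kept so far. At most $2L$ attributes are kept. They have the same cells as the whole set, and hence the same score. ∎

By b), datasets with $\mathrm{OPT}\ge1-n^{\delta-1}$ can be solved by examining $m^{O(n^\delta)}$ sets. Under ETH, the constant $\delta$ in Theorem 6 therefore cannot be replaced by any function that tends to zero.

## V. Conclusion

We strengthened the NP-hardness of maximizing the reliable fraction of information to a gap of $1-n^{-c}$ versus $0$, already for binary data. Unless P = NP, neither greedy search nor any other polynomial-time method has a positive worst-case approximation ratio. For categorical data, SETH implies that any positive ratio costs essentially as much as exhaustive search.

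The constant $c$ is small and the constructed datasets are large. These results therefore do not conflict with the good behavior of greedy search reported in [3]. They show that an explanation of that behavior has to use properties of the data.

Two questions remain open. One is the largest possible $c$ in Theorem 9. The other is whether Theorem 11 also holds for binary attributes.

## Appendix

We prove Prop. 2 by the method of pessimistic estimators [18].

**Rounding.** The gain of a cell depends only on its two target counts. For every pair of counts with sum at most $B$, replace the gain by a multiple of $1/B$ within distance $1/B$ of it, keeping the value $0$ for the empty set. The resulting score $\tilde G$ satisfies $|\tilde G(J)-G(J)|\le1$ on any $B$ rows.

**Bounded differences.** With $\phi(x)=x\log x$, a set with target counts $a$ and $b$ has
$$\psi=a+b-\phi(a+b)+\phi(a)+\phi(b).$$
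For integers $0\le x<B$ we have $0\le\phi(x+1)-\phi(x)\le\log B+2$. Adding or removing one row thus changes $\psi$ by at most $\log B+3$, and the rounded gain by at most $\log B+5$. So replacing one row changes $\tilde G(J)$ by at most $\Lambda=2\lceil\log B\rceil+10$.

**Conditional expectations.** Let $\Phi_J(\omega_1,\dots,\omega_i)$ be the expectation of $\tilde G(J)$ when the first $i$ rows are fixed and the others are drawn independently from $\Omega$. It is a sum over at most $2^R$ patterns on $J$. For each pattern, the numbers of further rows that show it with target $0$ and with target $1$ follow a known trinomial distribution. Hence $\Phi_J$ is a rational number with denominator $B|\Omega|^B$, computable in time $\mathrm{poly}(B,2^R)$.

The increment
$$\beta_{J,i}=\Phi_J(\omega_1,\dots,\omega_i)-\Phi_J(\omega_1,\dots,\omega_{i-1})$$
has mean zero over $\omega_i\in\Omega$, and $|\beta_{J,i}|\le\Lambda$.

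**Choice of rows.** Put $\lambda=1/(2\Lambda\lceil\sqrt B\rceil)$ and
$$\Psi_i=\sum_{J\subseteq[R]}\prod_{j\le i}(1+\lambda\beta_{J,j}).$$
The mean of $\Psi_i$ over $\omega_i$ equals $\Psi_{i-1}$. By trying all of $\Omega$, we can choose the rows one at a time so that $\Psi_B\le\Psi_0=2^R$. All numbers involved have polynomial bit length.

Every product in $\Psi_B$ is positive, and hence at most $2^R$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain for every $J$
$$\tilde G(J)-\mathbb E\,\tilde G(J)=\sum_{i=1}^B\beta_{J,i}\le\frac R\lambda+\lambda B\Lambda^2=O(R\sqrt B\log B).$$
Passing from $\tilde G$ back to $G$ costs at most $2$. ∎
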